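# Strong Learning of Weakly Anchored PCFGs from Short Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Fijalkow (2020) gave a consistent estimator for probabilistic context-free grammars (PCFGs) that are anchored, locally unambiguous and strictly upward monotonic. We assume only *weak anchoring*, which allows anchors to be ambiguous and of any length. For every such target, our estimator approaches the simplest equivalent grammars at a polynomial rate. It is consistent when the target is the only such grammar, a decidable condition that holds on a strictly larger class than theirs. On their class we obtain error $O(N^{-1/2})$ with effective constants, whereas their estimator has no computable sample bound. The main step shows that weakly anchored grammars that agree on strings of polynomial length agree on all strings.

## 1 Introduction

This paper is about recovering the productions and parameters of a PCFG from a sample of its strings. Clark and Fijalkow (2020), henceforth CF, proved that this is possible for a class $\mathfrak P_{\rm A}$ defined by three structural conditions.

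Their theorem has two limitations. Each nonterminal needs a word of its own, and their corpus study finds no such words for clausal categories. The guarantee is also purely asymptotic: their other two conditions promise that certain informative sentences exist, without bounding their length. We will see that no computable bound is possible. Nevertheless, the information in those sentences is already present in the probabilities of short ones.

We make four contributions.

1. Two weakly anchored grammars, possibly with different anchors, are equivalent if they agree up to a length polynomial in the number $n$ of nonterminals and the anchor length. For one-word anchors, length $6(n+1)^3+12$ suffices (Theorem 3.1).
2. We give an estimator that approaches the simplest grammars equivalent to any weakly anchored target, with no assumption on ambiguity, monotonicity or mean length. It is consistent for a class $\mathfrak P_{\rm U}\supsetneq\mathfrak P_{\rm A}$ (Theorems 3.2 and 4.1).
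3. We prove finite-sample bounds, including the rate $N^{-1/2}$ on $\mathfrak P_{\rm A}$. A variant recovers rational grammars exactly from exponentially many strings, which is necessary (Theorems 4.1 and 4.2).
4. The estimator of CF has no computable sample bound, and their class is undecidable (Theorem 5.1). Membership in ours is decidable (Corollary 4.1).

We make no claim of computational efficiency.

## 2 Definitions

A CFG $G=\langle\Sigma,V,S,P\rangle$ is always in Chomsky normal form, with $S$ on no right-hand side. We write $V_0=V\setminus\{S\}$, and $\lambda$ for the empty string. A CFG is *trim* if each nonterminal occurs in a tree of some sentence.

### 2.1 Weights

Given production weights $\theta$, the weight of a tree is the product of the weights of its productions. Let $Y_A(w)$ be the total weight of the trees with root $A$ and yield $w$, and put $\mathbb P_\theta=Y_S$. Let $O_A(l,r)$ be the total weight of the trees with root $S$ and yield $lAr$.

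Let $\Theta(G)$ be the compact set of nonnegative weights that sum to one for each left-hand side. By a PCFG we mean a trim CFG with a strictly positive $\theta\in\Theta(G)$ for which $\mathbb P_\theta$ sums to one. Two weighted grammars are *$\epsilon$-close* if they have the same productions after renaming nonterminals, and corresponding weights differ by less than $\epsilon$. All norms are maximum norms.

Let $Q_{AB}$ be the expected number of children labeled $B$ of a node labeled $A$. In a PCFG of finite mean length, row $S$ of $\sum_iQ^i$ is finite. Every nonterminal is reachable, so $Q^i\to0$.

### 2.2 The Class of Clark and Fijalkow

The class $\mathfrak G_{\rm A}$ consists of the trim CFGs with three properties.

- *Anchored:* each $A\in V$ has a terminal $a_A$ produced only by $A\to a_A$.
- *Locally unambiguous:* each production is used at some fixed span by all trees of some sentence.
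- *Strictly upward monotonic:* adding any production enlarges the language.

The class $\mathfrak P_{\rm A}$ consists of the PCFGs of finite mean length on these CFGs.

Let $\bar\alpha$ be $\alpha$ with each nonterminal $B$ replaced by $a_B$, and put
$$\pi(A\to\alpha)=\frac{\theta(A\to\alpha)\prod_{B\text{ in }\alpha}\theta(B\to a_B)}{\theta(A\to a_A)},$$
where the product is over occurrences. In an anchored grammar, counting only the trees that use $A\to\alpha$ at the displayed span gives
$$\mathbb P_\theta(l\bar\alpha r)\ge\pi(A\to\alpha)\,\mathbb P_\theta(la_Ar).\tag{1}$$

We use two results of CF about $G\in\mathfrak G_{\rm A}$, from their Lemma 3.3 and the proof of their Lemma 3.1.

- **(CF1)** If $A\to\alpha\notin P$, there is a sentence $la_Ar$ such that $l\bar\alpha r$ is not a sentence.
- **(CF2)** If $A\to\alpha\in P$, there is a sentence $la_Ar$ at which (1) is an equality for all positive weights.

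## 3 Identifiability

### 3.1 Conditions on Grammars

A nonempty string is a *chunk* if, in every tree of every sentence, each of its occurrences is the yield of a nonterminal node. Every terminal is a chunk. The property is decidable, since the trees with a marked occurrence violating it form an effectively regular tree language. A chunk $w$ satisfies
$$\mathbb P_\theta(lwr)=\sum_{B\in V}O_B(l,r)\,Y_B(w).\tag{2}$$

A *template* $\mathcal T$ is a trim CFG with distinct chunks $(w_A)_{A\in V_0}$, called its anchors. Its *anchor matrix* is
$$M(\theta)=\big(Y_B(w_A)\big)_{B,A\in V_0}.$$

**Condition 3.1.** A PCFG is *weakly anchored* if its CFG has a template $\mathcal T$ with $M(\theta)$ invertible. We then call $(\mathcal T,\theta)$ a *presentation* of $\mathbb P_\theta$.

A template is *lexical* if each $w_A$ is a terminal produced by $A$ and by no other nonterminal. Its matrix is diagonal, so anchored PCFGs are weakly anchored.

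We will compare two grammars by looking at the middle of a shortest string on which they differ. The next subsection shows that certain series have no lowest-degree term that is long on both sides. The two that follow put the difference of the grammars into this form.

### 3.2 Context Series

Fix a finite alphabet $\Gamma$. A *context series* is a formal sum $T=\sum T(l,r)\langle l,r\rangle$ over $l,r\in\Gamma^*$, with real coefficients. Multiplication nests contexts:
$$\langle l_1,r_1\rangle\langle l_2,r_2\rangle=\langle l_1l_2,r_2r_1\rangle .$$
We extend $\langle\cdot,\cdot\rangle$ bilinearly to series of strings.

The degree of $\langle l,r\rangle$ is $|l|+|r|$, and the *order* of $T$ is the least degree in its support. A *left* series is supported on $r=\lambda$, and a *right* series on $l=\lambda$. A series is *$K$-thin* if it is supported on $\min(|l|,|r|)<K$. These terms apply to vectors entrywise.

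A *resolvent of size $d$* is a row vector
$$W=\mathbf a(I-J)^{-1},\qquad J=\sum_{x\in\Gamma}\big(L_x\langle x,\lambda\rangle+R_x\langle\lambda,x\rangle\big),$$
where $\mathbf a$ is a real row and $L_x,R_x$ are real $d\times d$ matrices. Resolvents placed side by side form a resolvent, and their sizes add.

Part (a) of the next lemma, and the method for both parts, are due to Harju and Karhumäki (1991).

**Lemma 3.1.** *Let $W$ be a resolvent of size $d$.*

*(a) If $\mathbf b$ is a real column and $W\mathbf b$ has no term of degree below $d$, then $W\mathbf b=0$.*

*(b) There is a set $U$ of at most $d$ strings, each shorter than $d$, with this property: if $q$ is a column of right series and $Wq$ vanishes on $U\times\Gamma^*$, then $Wq=0$.*

*Proof.* Contexts embed in a product of two free groups. That group has a bi-invariant order, which we may take to compare degrees first, so that contexts are well ordered. The real series with well-ordered support over an ordered group form a division ring (Neumann, 1949). Thus context series lie in a division ring $\mathbb D$.

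(a) The left $\mathbb D$-spans of $\mathbf a,\mathbf aJ,\dots,\mathbf aJ^i$ are constant once two consecutive ones agree. So every $\mathbf aJ^i$ is a left combination of those with $i<d$. The degree-$i$ part of $W\mathbf b$ is $\mathbf aJ^i\mathbf b$.

(b) Put $W[u]=\sum_rW(u,r)\langle\lambda,r\rangle$ and $R^*=(I-\sum_xR_x\langle\lambda,x\rangle)^{-1}$. Then $W[\lambda]=\mathbf aR^*$ and $W[ux]=W[u]L_xR^*$. By the same argument, the rows $W[u]$ with $|u|<d$ span all the others. Let $U$ index a basis among them, and use $Wq=\sum_u\langle u,\lambda\rangle W[u]q$. □

We now replace $\mathbf b$ by an arbitrary thin column. The proof uses the controlled invariant subspaces of linear systems theory (Basile and Marro, 1969; Wonham and Morse, 1970).

**Lemma 3.2.** *Let $W$ be a resolvent of size $d$, let $H$ be a $1$-thin column, and let $T=WH$ have finite order $m$. Then $T(l,r)=0$ whenever $|l|+|r|=m$ and $|l|,|r|\ge3d^3$.*

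*Proof.* Assume $m\ge6d^3$, and put $m_0=m-d-d^3\ge4d^3$. Write $H=\mathbf c+p+q$, where $\mathbf c$ is constant and $p,q$ are left and right series without constant terms. Abbreviate $q(\lambda,r)$ to $q(r)$.

*Step 1: a linear system driven by $q$.* Put $X=(I-J)^{-1}H$. Then $T=\mathbf aX$ and $X=H+JX$. For letters $x,y$ this gives
$$X(\lambda,ry)=R_yX(\lambda,r)+q(ry),\qquad X(xu,ry)=L_xX(u,ry)+R_yX(xu,r).$$

Take $U$ from Lemma 3.1. Let $\xi(r)$ list the vectors $X(u,r)$ for which $u$ is empty or a suffix of a member of $U$. It has at most $d^3$ real coordinates. By induction on $|u|$, there are linear maps $\Phi_y,\Psi,C$, independent of $H$, such that
$$\xi(ry)=\Phi_y\xi(r)+\Psi q(ry),\qquad C\xi(r)=(T(u,r))_{u\in U}.\tag{3}$$
The initial state $\xi(\lambda)$ does not depend on $q$.

*Step 2: an invariant subspace.* Define
$$\mathcal E_0=\ker C,\qquad \mathcal E_{i+1}=\{\xi\in\mathcal E_0:\Phi_y\xi\in\mathcal E_i+\operatorname{im}\Psi\text{ for all }y\}.$$
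This decreasing chain is constant from $\mathcal E=\mathcal E_{d^3}$ onward. Hence there are linear maps $\Lambda_y$ with $(\Phi_y+\Psi\Lambda_y)\mathcal E\subseteq\mathcal E$.

Since $T$ has order $m$, we have $\xi(r)\in\mathcal E_0$ for $|r|\le m-d$. By (3) and induction, $\xi(r)\in\mathcal E_i$ for $|r|\le m-d-i$. So $\xi(r)\in\mathcal E$ for $|r|\le m_0$.

*Step 3: replacing $q$ and $p$.* For $j\in\{0,m_0\}$, run (3) from the same initial state with a new input $q_j$, and call the states $\xi_j(r)$. The input agrees with $q$ up to length $j$. On longer strings it is $q_j(ry)=\Lambda_y\xi_j(r)$.

All these states lie in $\mathcal E\subseteq\ker C$, so $W(\mathbf c+p+q_j)$ vanishes on $U\times\Gamma^*$ for both $j$. Subtracting and applying Lemma 3.1(b) gives $Wq_{m_0}=Wq_0$. Thus $Wq=Wq_0+W\tilde q$, where $\tilde q=q-q_{m_0}$ is a right series of order greater than $m_0$.

The mirror argument, applied to the original $H$, gives $Wp=Wp_0+W\tilde p$ with $\tilde p$ a left series of order greater than $m_0$. Therefore
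$$T=T_0+W\tilde p+W\tilde q,\qquad T_0=W(\mathbf c+p_0+q_0),\tag{4}$$
and $T_0$ has no term of degree at most $m_0$.

*Step 4: $T_0$ vanishes.* The series $\Xi=\sum_r\xi_0(r)\langle\lambda,r\rangle$ satisfies
$$\Xi=\xi(\lambda)+\sum_y\langle\lambda,y\rangle(\Phi_y+\Psi\Lambda_y)\Xi,\qquad q_0=\sum_y\langle\lambda,y\rangle\Lambda_y\Xi .$$
Stack this system, its mirror for $p_0$, and $X_0=\mathbf c+p_0+q_0+JX_0$. This expresses $T_0=\mathbf aX_0$ as a resolvent of size at most $d+2d^3\le m_0$ times a real column. By Lemma 3.1(a), $T_0=0$.

Now (4) shows that $T(l,r)=0$ when $|l|,|r|\le m_0$. This covers the pairs in the statement, because $m-3d^3\le m_0$. □

**Lemma 3.3.** *Lemma 3.2 holds for $K$-thin $H$, with $3d^3+K$ in place of $3d^3$.*

*Proof.* Suppose it fails at $(l_0u,vr_0)$, where $|u|=|v|=K$. Put $X=(I-J)^{-1}H$ and $X'(l,r)=X(lu,vr)$. For nonempty $l$ and $r$ we have $H(lu,vr)=0$, so $X'(l,r)=(JX')(l,r)$. Hence $H'=(I-J)X'$ is $1$-thin. But $WH'=\mathbf aX'$ has order $m-2K$ and is nonzero at $(l_0,r_0)$, contradicting Lemma 3.2. □

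### 3.3 A Change of Variables

Fix a template $\mathcal T$ with at most $n$ nonterminals and anchors of length at most $k$. Fix real weights $\theta$ with $M=M(\theta)$ invertible.

Let $\Gamma$ be $\Sigma$ together with a new letter $[A]$ for each $A\in V_0$. Let $h:\Gamma^*\to\Sigma^*$ be the morphism that fixes $\Sigma$ and sends $[A]$ to $w_A$. We call the image of a letter a *block*.

Add the productions $B\to[A]$ with weights $Y_B(w_A)$, and let $F_B$ be the inside series of $B$ in the extended grammar. Blocks are chunks, so every tree of $h(\omega)$ can be cut at the nodes that span its blocks. This shows that $F=F_S$ satisfies $F(\omega)=\mathbb P_\theta(h(\omega))$. Also,
$$F_B=\sum_AM_{BA}[A]+\sum_{a\in\Sigma}\theta(B\to a)a+\sum_{C,D}\theta(B\to CD)F_CF_D\qquad(B\in V_0).$$

Let $\psi$ be the substitution on series that fixes $\Sigma$ and has
$$\psi([A])=\sum_B(M^{-1})_{AB}\Big([B]-\sum_{a\in\Sigma}\theta(B\to a)a-\sum_{C,D}\theta(B\to CD)[C][D]\Big).$$
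Then
$$\psi(F_B)=[B]+\sum_{C,D}\theta(B\to CD)\big(\psi(F_C)\psi(F_D)-[C][D]\big),$$
and induction on degree gives
$$\psi(F_B)=[B]\qquad(B\in V_0).\tag{5}$$

Applied to both sides of contexts, $\psi$ is a ring homomorphism. It sends letters to polynomials of degree at most two, so it sends $K$-thin series to $2K$-thin series. Its linear part is invertible, so it preserves the order of a series and the set of pairs $(|l|,|r|)$ occurring in that degree.

For a series $f$ and a nonempty string $z$, write $\partial_zf=\sum_{l,r}f(lzr)\langle l,r\rangle$.

**Lemma 3.4.** *Each $\psi(\partial_zF)$ is a resolvent of size at most $2n^2|z|^2$ times a real column. A single resolvent of size at most $n$ serves for all letters $z$.*

*Proof.* Write $f/u=\sum_vf(vu)v$ and $u\backslash f=\sum_vf(uv)v$. Below, all factorizations are into nonempty strings, and $\theta(B\to u)=0$ unless $u$ is a letter. Splitting trees at the root gives
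$$F_B/u=\theta(B\to u)+\sum_{C,D}\theta(B\to CD)\Big(F_C\,(F_D/u)+\sum_{u=u'u''}F_D(u'')\,(F_C/u')\Big).$$

Let $\mathcal L$ be the span of $1$ and the $F_C/u$, for $C\in V_0$ and $u$ a nonempty proper prefix of $z$. Its dimension is at most $n|z|$. By induction on $|u|$, each member is a constant plus $\sum_{C\in V_0}F_Cf_C$ with $f_C\in\mathcal L$. Define $\mathcal R$ symmetrically from the $u\backslash F_D$, with $u$ a nonempty proper suffix of $z$. Each of its members is a constant plus $\sum_Dg_DF_D$ with $g_D\in\mathcal R$.

Splitting at the root also gives
$$\partial_zF_B=\theta(B\to z)+\sum_{C,D}\theta(B\to CD)\Big(\langle F_C,\lambda\rangle\partial_zF_D+\langle\lambda,F_D\rangle\partial_zF_C+\sum_{z=z'z''}\langle F_C/z',z''\backslash F_D\rangle\Big).$$

Consider the span of the $\partial_zF_B$ and the $\langle f,g\rangle$ with $f\in\mathcal L$, $g\in\mathcal R$. Its dimension is at most $n+n^2|z|^2$. Each member is a constant plus a sum of members multiplied on the left by some $\langle F_C,\lambda\rangle$ or $\langle\lambda,F_C\rangle$, with $C\in V_0$.

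Write a basis as a column and apply $\psi$. By (5), the result satisfies $X=\mathbf b+JX$, with $J$ of the required form. So $\psi(\partial_zF)=\mathbf a(I-J)^{-1}\mathbf b$ for some $\mathbf a$.

If $z$ is a letter, use the column $(\partial_zF_B)_{B\in V}$. Then only $\mathbf b$ depends on $z$. □

### 3.4 A Recurrence for the Second Grammar

Let $\mathcal T'$ be another template over $\Sigma$ with the same bounds $n,k$. Let its weights $\theta'$ lie in a commutative $\mathbb R$-algebra, with invertible anchor matrix. This generality will let us differentiate in Lemma 4.3. Put $F'=\mathbb P_{\theta'}\circ h$, with the same $h$ as before. Blocks need not be chunks of $\mathcal T'$.

**Lemma 3.5.** *Let $K=3k^2$ and $x\in\Gamma$. There is a set $Z$ of at most $n^3k^2$ nonempty strings, of length at most $3k$, such that*
$$\partial_xF'=H_0+\sum_{z\in Z}(\partial_zF')H_z .$$
*Here $H_0$ and the $H_z$ are $K$-thin series over the algebra, and $H_z$ has order at least $|z|$. If $k=1$, then $Z$ consists of letters.*

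*Proof.* Let $Z$ consist of the strings $uw'_Av$, where $w'_A$ is an anchor of $\mathcal T'$, $u$ is a proper prefix of a block, and $v$ is a proper suffix of a block. Both $u$ and $v$ may be empty.

Inverting the anchor matrix in (2) expresses each $O'_B(l,r)$ linearly in the $\mathbb P_{\theta'}(lw'_Ar)$ and $O'_S(l,r)$. Hence, for every nonterminal $B$, the series
$$\sum_{l_1,r_1}O'_B\big(h(l_1)u,\,v\,h(r_1)\big)\langle l_1,r_1\rangle\tag{6}$$
is a linear combination of $1$ and the $\partial_zF'$ with $z\in Z$.

Put the terms of $\partial_xF'$ with $|h(lxr)|\le K$ into $H_0$. For the other terms, mark the first terminal of $h(x)$. In each tree of $h(lxr)$, take the lowest ancestor $\nu$ of the mark whose yield is longer than $K$. Let $B$ be its label.

Write $l=l_1l_2$ and $r=r_2r_1$, where $l_2xr_2$ consists of the letters whose blocks meet the yield of $\nu$. That yield is $h(l_2xr_2)$ without a proper prefix $u$ of the first block and a proper suffix $v$ of the last. Since $|l_2xr_2|>K/k$, we have $|l_2|+|r_2|\ge3k$. The child of $\nu$ containing the mark has yield of length at most $K$ and shares an endpoint with $\nu$. So $\min(|l_2|,|r_2|)<K$.

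Group the trees by the label and span of $\nu$. The weight of a group is a coefficient of (6) times the total weight of the admissible subtrees at $\nu$. This second factor depends only on $B,u,v,l_2,r_2$. Thus each triple $(B,u,v)$ contributes (6) times a $K$-thin series of order at least $3k$. Summing over the triples proves the lemma. □

### 3.5 Short Sentences

For $n,k\ge1$ define
$$\ell(n,k)=k(6d^3+12k^2),\qquad d=\begin{cases}n+1&\text{if }k=1,\\20n^5k^4&\text{if }k>1.\end{cases}$$

**Theorem 3.1.** *Let $\mathcal T,\mathcal T'$ have at most $n$ nonterminals and anchors of length at most $k$. Let $\theta$ be real, let $\theta'$ lie in a commutative $\mathbb R$-algebra, and let both anchor matrices be invertible. If $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ agree on strings of length at most $\ell(n,k)$, then they agree on all strings.*

*Proof.* Suppose that they differ somewhere. Then $\Delta=F-F'$ is nonzero. Let $\omega$ be a shortest string in its support, of length $m$. The grammars differ on $h(\omega)$, so it suffices to show that $m\le6d^3+12k^2$.

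Write $\omega=lxr$ with $|l|=\lfloor(m-1)/2\rfloor$. With the series of Lemma 3.5, put
$$T=\partial_xF-H_0-\sum_z(\partial_zF)H_z=\partial_x\Delta-\sum_z(\partial_z\Delta)H_z .$$
Each $(\partial_z\Delta)H_z$ has order at least $m$. So $T$ has order $m-1$, and $T(l,r)=\Delta(\omega)$.

Apply to all coefficients a real linear functional that is nonzero on $\Delta(\omega)$, and then apply $\psi$. The result has order $m-1$ and has a term whose sides have lengths $|l|$ and $|r|$.

Since $F$ is real, the first expression for $T$ and Lemma 3.4 show that this result is $WH$, with $H$ a $2K$-thin column. Here $W$ joins the resolvents for $x$, for the constant $1$, and for the members of $Z$. Its size is at most $n+1$ if $k=1$, and at most $n+1+n^3k^2\cdot18n^2k^2\le d$ otherwise.

Lemma 3.3 now gives $\lfloor(m-1)/2\rfloor<3d^3+6k^2$, as required. □

### 3.6 Identifiability

Anchoring alone does not determine trees. Consider $S\to AZ\mid XB$, $A\to XY$, $B\to YZ$, with a private terminal for each nonterminal. Probability can be moved between the two trees of $xyz$ without changing the string distribution. We therefore look for the simplest explanations of a distribution.

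The *cost* of a template is $(\iota,\kappa,|P|)$, ordered lexicographically. Here $\iota$ is $0$ for lexical templates and $1$ otherwise, and $\kappa=\sum_A|w_A|$. We have $|V_0|\le\kappa$, and $\kappa\le|\Sigma|$ for lexical templates. So, up to renaming, only finitely many templates cost at most a given amount.

A presentation is *minimal* if no presentation of the same distribution costs less.

**Definition 3.1.** A weakly anchored PCFG is in $\mathfrak P_{\rm U}$ if, up to renaming nonterminals, it is the PCFG of every minimal presentation of its distribution.

**Theorem 3.2.** $\mathfrak P_{\rm A}\subsetneq\mathfrak P_{\rm U}$. *Moreover, some distributions generated in $\mathfrak P_{\rm U}$ are generated by no anchored PCFG.*

*Proof.* Let $(G,\theta)\in\mathfrak P_{\rm A}$ have distribution $\mathbb P$, and let $(G',\theta')$ come from a minimal presentation of $\mathbb P$. That presentation is lexical, and $|V'|\le|V|$.

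For each terminal $a$, consider $c_a(l,r)=\mathbb P(lar)$ on contexts other than $(\lambda,\lambda)$. By (2), the convex cone generated by the $c_a$ is generated by the $O_A$ with $A\in V_0$. Likewise it is generated by the $O'_A$ with $A\in V'_0$.

By (CF1), the $O_A$ have pairwise incomparable supports, so they lie on distinct extreme rays. Every generating set meets every extreme ray. After renaming, therefore, $V'=V$ and each $O'_A$ is a positive multiple of $O_A$. Comparing supports, and using $\mathbb P(a_A)=0$ for $A\ne S$ and $c_{a_S}=0$, we see that each $a_A$ is produced by $A$ alone in $G'$ too.

Apply (1) to $G'$. By (CF1), $G'$ has no production outside $P$. By (CF2), $\pi'\le\pi$ on $P$. The probability of a tree is $\mathbb P(a_S)$ times the product of the $\pi$-values of its productions, and likewise for $G'$. So no tree is more probable under $G'$ than under $G$. Both tree distributions sum to one, so they coincide. The parameters are ratios of expected counts, so they coincide too.

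For strictness, take
$$S\to XX,\qquad X\to XX\mid AB,\qquad A\to a,\qquad B\to b,$$
with $\theta(X\to AB)=p\in[\frac12,1)$. The language is $\{(ab)^j:j\ge2\}$. The chunks $a,b,ab$ give a presentation with $\kappa=4$.

In any trim grammar for this language, the yields of a nonterminal share a context, and hence share their first and last letters. A tree of $abab$ has proper subtrees yielding $a$, $b$, and one of $ab,ba$. Thus $|V_0|\ge3$, which excludes lexical presentations.

A presentation with $\kappa\le4$ therefore has just three such nonterminals $A,B,X$. Its anchors are $a$, $b$, and a two-letter yield of $X$. If that anchor is $ba$, the root production must be $S\to AB$, which wrongly generates $ab$. If it is $ab$, every constituent longer than one letter is a power of $ab$. This forces the displayed productions, and $\mathbb P(abab)=p^2$ fixes $p$. □

This example violates all three conditions of CF. It is not anchored, no sentence forces $X\to XX$ at a fixed span, and adding $A\to XA$ preserves the language. At $p=\frac12$ its mean length is infinite as well.

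## 4 Minimum Distance Estimators

Let $\mathbb P_*$ be the distribution of a weakly anchored target, and let $c_*$ be the cost of its minimal presentations. Let $n,k$ bound the numbers of nonterminals and the anchor lengths of all templates of cost at most $c_*$. Put $\ell_*=\ell(n,k)$.

If the target has a presentation with total anchor length $\kappa$, we may take $n=1+\max(\kappa,|\Sigma|)$ and $k=\max(\kappa,1)$. If it is anchored, we may take $n=|V|$ and $k=1$.

Let $\mathfrak P_{\rm A}(s)$ consist of the grammars in $\mathfrak P_{\rm A}$ with $|V|,|\Sigma|\le s$, all parameters at least $2^{-s}$, and mean length at most $2^s$. A rational presentation has *size* $s$ if it can be written in $s$ bits, including $\Sigma$ and the anchors. The target has *complexity at most $s$* if it is in $\mathfrak P_{\rm A}(s)$ or has a rational presentation of size $s$. Each occurrence of "poly" denotes a universal polynomial.

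We use three standard facts.

- **(S1)** Let $\hat{\mathbb P}$ be the empirical distribution of $N$ independent strings, and let $\eta=\sup_w|\hat{\mathbb P}(w)-\mathbb P_*(w)|$. Then $\Pr(\eta>t)\le2e^{-Nt^2/2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), since a point mass is a difference of two values of a distribution function.
- **(S2)** A positive nondecreasing semialgebraic function on $(0,\frac12]$ is at least $t^\beta$ for some $\beta$ (Bochnak et al., 1998, §2.6).
- **(S3)** Let a subset of $\mathbb R$ be defined by a formula with a fixed number of quantifier blocks, at most $v$ variables, and at most $2^v$ polynomials of degree at most $v$ with $b$-bit integer coefficients. Then its positive boundary points are at least $2^{-b2^{\mathrm{poly}(v)}}$. This follows from the bit-size bound for quantifier elimination (Basu et al., 2006, Theorem 14.16) and Cauchy's root bound.

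For a template $\mathcal T$ of cost at most $c_*$, put
$$f(\theta)=\max_{|w|\le\ell_*}|\mathbb P_\theta(w)-\mathbb P_*(w)|,\qquad \mathcal Z(\mathcal T)=\{\theta\in\Theta(\mathcal T):\det M(\theta)\ne0,\ f(\theta)=0\}.$$

**Lemma 4.1.** *We have $\theta\in\mathcal Z(\mathcal T)$ if and only if $(\mathcal T,\theta)$ is a minimal presentation of $\mathbb P_*$.*

*Proof.* The "if" direction is immediate. Let $\theta\in\mathcal Z(\mathcal T)$. Theorem 3.1 gives $\mathbb P_\theta=\mathbb P_*$, so it remains to show that $\theta$ is strictly positive.

Suppose not. Delete the productions of weight zero, and then the unreachable nonterminals. Each remaining nonterminal derives a string, because $\mathbb P_\theta$ and the rows of $M$ are nonzero. We obtain a PCFG for $\mathbb P_*$ in which the old anchors are still chunks.

The surviving rows of $M$ are independent, so some of the old anchors give an invertible anchor matrix. If $\mathcal T$ was lexical, so is the new template. It costs less than $c_*$, a contradiction. □

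**Corollary 4.1.** *Given a rational presentation, it is decidable whether its PCFG is in $\mathfrak P_{\rm U}$.*

*Proof.* List the templates that cost no more than the given one. By Theorem 3.1, the weights that make each of them a presentation of the same distribution form an explicit semialgebraic set. Tarski's decision procedure finds the nonempty sets of least cost, and tests whether they contain only renamings of the given PCFG. □

**Lemma 4.2.** *There is an integer $\beta\ge1$ with the following properties.*

*(a) Some minimal presentation has $\kappa\le\beta$ and $|\det M|\ge2^{-\beta}$.*

*(b) Let $0<t\le\frac12$, let $\mathcal T$ cost at most $c_*$, and let $\theta\in\Theta(\mathcal T)$. If $|\det M(\theta)|\ge t$ and $f(\theta)<t^\beta$, then $\|\theta-\theta'\|<t$ for some $\theta'\in\mathcal Z(\mathcal T)$.*

*If the target has complexity at most $s$, we may take $\beta=2^{\mathrm{poly}(s)}$.*

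*Proof.* For each $\mathcal T$, the set
$$\{\theta\in\Theta(\mathcal T):|\det M(\theta)|\ge t,\ \|\theta-\theta'\|\ge t\text{ for all }\theta'\in\mathcal Z(\mathcal T)\}$$
is compact, and $f$ is positive on it. Let $g(t)$ be the least of $1$ and the values of $f$ on these finitely many sets. Then $g$ is positive, nondecreasing and semialgebraic. So (S2) gives (b), and enlarging $\beta$ gives (a).

Suppose the target has a rational presentation of size $s$. The definition of $g(2^{-j})$ involves $\mathrm{poly}(s)$ variables and $2^{\mathrm{poly}(s)}$ polynomials. They have degree $\mathrm{poly}(s)$ and coefficients of $j+\mathrm{poly}(s)$ bits. By (S3), $g(2^{-j})\ge2^{-j2^{\mathrm{poly}(s)}}$, and monotonicity gives (b). For (a), apply (S3) to the supremum of $|\det M|$ on a nonempty $\mathcal Z(\mathcal T)$.

Suppose instead that the target $(G_*,\theta_*)$ is in $\mathfrak P_{\rm A}(s)$. Then (a) holds once $\beta\ge s^2$. Let $\mathcal K$ be the set of $\theta\in\Theta(G_*)$ with entries at least $2^{-s}$ for which
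$$\mathbf e=\mathbf 1_S+\mathbf e\,Q(\theta)\quad\text{for some }\mathbf e\in[0,2^{s+1}]^V,$$
where $\mathbf 1_S$ is the indicator row of $S$. This set is compact, and it contains $\theta_*$, as the expected nonterminal counts show. The equation bounds the expected tree size, so every point of $\mathcal K$ gives a grammar in $\mathfrak P_{\rm A}$.

By Theorem 3.2, all targets in $\mathcal K$ have the same $c_*$. For each of them, $\mathcal Z(\mathcal T)$ is the target alone if $\mathcal T$ is a lexical template on $G_*$, and is empty otherwise. We may therefore also minimize over the target in $\mathcal K$ when defining $g$, and the minimum stays positive by compactness. The resulting formula has integer coefficients, so (S3) applies as before. □

**Lemma 4.3.** *For a target $(G_*,\theta_*)\in\mathfrak P_{\rm A}(s)$, there is $t_0\ge2^{-2^{\mathrm{poly}(s)}}$ such that $f(\theta)\ge t_0\|\theta-\theta_*\|$ for all $\theta\in\Theta(G_*)$ with $\|\theta-\theta_*\|\le t_0$.*

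*Proof.* Let $v$ be a direction whose entries sum to zero for each left-hand side. Suppose that the derivative of $\mathbb P_\theta(w)$ at $\theta_*$ along $v$ vanishes for all $|w|\le\ell_*$. Apply Theorem 3.1 to $\theta_*$ and $\theta_*+\zeta v$ over $\mathbb R[\zeta]/(\zeta^2)$. It shows that the derivative vanishes for all $w$. By (CF2), so does the derivative of each $\pi(A\to\alpha)$.

Put $u_A=v(A\to a_A)/\theta_*(A\to a_A)$. Logarithmic differentiation of $\pi$ gives
$$v(A\to\alpha)=\theta_*(A\to\alpha)\Big(u_A-\sum_{B\text{ in }\alpha}u_B\Big).$$
Summing over $\alpha$ gives $u=Qu$. Since $Q^i\to0$, we get $u=0$, and hence $v=0$.

So the polynomial map $\theta\mapsto(\mathbb P_\theta(w))_{|w|\le\ell_*}$ on $\Theta(G_*)$ has injective differential at $\theta_*$, and likewise at every point of the compact set $\mathcal K$. By Taylor's theorem, one $t_0\in(0,1]$ serves all targets in $\mathcal K$. The values that do so form an interval defined by a formula to which (S3) applies. □

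### 4.1 Definition of the Algorithm

The algorithm tries templates from the cheapest upward and keeps the first that fits.

> **Algorithm W**
>
> **Input:** $N$ strings over $\Sigma$, and a cutoff $\ell$.
>
> 1. Set $\tau=2^{-\lfloor\sqrt{\log_2N}\rfloor}$.
> 2. Go through the templates $\mathcal T$ with $\kappa\le N$ in order of cost. For each, minimize $\max_{|w|\le\ell}|\mathbb P_\theta(w)-\hat{\mathbb P}(w)|$ over $\theta\in\Theta(\mathcal T)$ with $|\det M(\theta)|\ge\tau$.
> 3. Return the first template whose minimum is at most $N^{-1/4}$, with a minimizer $\hat\theta$. If there is none, return any grammar.

Each minimization is semialgebraic, and so effective. A learner who knows nothing about the target can take $\ell=N$.

**Theorem 4.1.** *Run Algorithm W on $N$ independent strings from a weakly anchored PCFG, with any cutoff $\ell\ge\ell_*$.*

1. *There is $\gamma$, depending only on the target, such that for all $\epsilon\in(0,1]$ and $N\ge(2/\epsilon)^\gamma$, with probability at least $1-2e^{-\sqrt N/2}$, the output is $\epsilon$-close to a minimal presentation of $\mathbb P_*$. If the target is in $\mathfrak P_{\rm U}$, the output is then $\epsilon$-close to the target.*
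2. *If the target has complexity at most $s$, we may take $\gamma=2^{\mathrm{poly}(s)}$.*
3. *There is $C=2^{2^{\mathrm{poly}(s)}}$ such that, for every target in $\mathfrak P_{\rm A}(s)$, every $N\ge C$ and every $\delta\in(0,1)$, with probability at least $1-\delta-2e^{-\sqrt N/2}$, the output has the target's CFG and*
$$\|\hat\theta-\theta_*\|\le C\sqrt{\ln(2/\delta)/N}.$$

*Proof.* Take $\beta$ from Lemma 4.2, and put $\gamma=64\beta^2$. By (S1), $\eta\le N^{-1/4}$ with probability at least $1-2e^{-\sqrt N/2}$. Assume this event.

Since $\log_2N\ge64\beta^2$, we have $\tau\le2^{-\beta}$ and $N\ge\beta$. The presentation of Lemma 4.2(a) is therefore feasible and passes the test. So the algorithm stops at a template of cost at most $c_*$, with $f(\hat\theta)\le2N^{-1/4}$.

Put $t=\min(\tau,\epsilon/2)$. Both $\tau^\beta$ and $(\epsilon/2)^\beta$ are at least $N^{-1/8}$, which exceeds $2N^{-1/4}$. Lemmas 4.2(b) and 4.1 now give parts 1 and 2.

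For part 3, take $\beta\ge s^2$ and apply parts 1 and 2 with $\epsilon=t_0$. The output is a lexical template on $G_*$, and $\|\hat\theta-\theta_*\|<t_0$. The point $\theta_*$ is feasible for this template, so the minimum in step 2 is at most $\eta$. Hence $f(\hat\theta)\le2\eta$, and Lemma 4.3 gives $\|\hat\theta-\theta_*\|\le2\eta/t_0$. By (S1), $\eta\le\sqrt{2\ln(2/\delta)/N}$ with probability at least $1-\delta$. □

Near a target of finite mean length, the bottom-up parameters of CF are smooth functions of $\theta$. So on $\mathfrak P_{\rm A}$, consistency and the rate $N^{-1/2}$ also hold in their parameterization.

### 4.2 Rational Parameters

If the parameters are known to be rational, one exponential can be saved.

**Theorem 4.2.** *There is an algorithm that returns the target exactly, with probability at least $1-2e^{-\sqrt N/2}$, whenever the target is in $\mathfrak P_{\rm U}$, has a rational minimal presentation of size $s$, and $N\ge2^{\mathrm{poly}(s)}$. Every algorithm needs $2^{\Omega(s)}$ strings to recover all such targets with probability $2/3$.*

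*Proof.* Call a template with positive rational $\theta\in\Theta(\mathcal T)$ and invertible $M(\theta)$ a *candidate*. If it can be written in $\sigma$ bits, its weights have a common denominator at most $2^\sigma$. A tree of $w$ uses $2|w|-1$ productions. By Theorem 3.1, two inequivalent candidates of size $\sigma$ therefore differ by at least $g_\sigma=2^{-4\sigma\ell(\sigma,\sigma)}$ on a string of length at most $\ell(\sigma,\sigma)$.

Take the largest $\sigma$ with $g_\sigma>2N^{-1/4}$. Return a cheapest candidate of size $\sigma$ that is within $N^{-1/4}$ of $\hat{\mathbb P}$ on those strings. For $N\ge2^{\mathrm{poly}(s)}$ we have $\sigma\ge s$. If also $\eta\le N^{-1/4}$, the candidates that fit are exactly the presentations of $\mathbb P_*$ of size $\sigma$. The cheapest of these have the target as their PCFG.

For the lower bound, compare $S\to a$ with $S\to a\mid b$, where $\theta(S\to b)=2^{-s}$. Both have size $O(s)$, and their samples are within $N2^{-s}$ in total variation. □

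## 5 Comparison with the Naive Estimator

Bounds like these cannot be obtained by a closer analysis of CF's Algorithm A. That algorithm selects a set of terminals and creates a nonterminal $[[a]]$ for each. Suppose some sentence containing a selected $a$ occurs more than $\sqrt N$ times. Then the algorithm includes $[[a]]\to b$ unless some $lar$ occurs more than $\sqrt N$ times while $lbr$ never occurs.

**Theorem 5.1.** *Membership in $\mathfrak G_{\rm A}$ is undecidable. There is no computable function $N_0(s)$ such that Algorithm A finds the correct CFG with probability at least $\frac12$ for all rational targets in $\mathfrak P_{\rm A}(s)$ and all $N\ge N_0(s)$.*

*Proof.* It is undecidable whether a nondeterministic two-tape automaton $\mathcal M$ over an alphabet $\Gamma$ accepts every pair of strings (Fischer and Rosenberg, 1968; Berstel, 1979, §III.8). We may assume one initial state $q_0$, and that each transition reads one letter on one tape.

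*The grammar.* Take *ordinary* nonterminals $A,B,D,E,X,U_1,U_2$, one $T_c$ for each $c\in\Gamma$, and the states of $\mathcal M$. Add $S$, and two *keys* $K_{Z,1},K_{Z,2}$ for each ordinary $Z$. Every nonterminal has one lexical production, to a terminal of its own. That terminal is written in lower case, and is $c$ for $T_c$. The binary productions are
$$\begin{aligned}
X&\to T_cX\mid XT_c\mid AE,\\
U_i&\to T_cU_i\mid U_iT_c\mid BE,\\
S&\to DX\mid Dq_0\mid K_{Z,i}Z\mid K_{Z,i}K_{Z,i}\mid K_{X,i}U_i\mid K_{A,i}B,
\end{aligned}$$
together with the following. A transition from $q$ to $q'$ reading $c$ gives $q\to T_cq'$ on the first tape, or $q\to q'T_c$ on the second. A final state $q$ gives $q\to BE$.

This grammar $G$ is trim and anchored. It is locally unambiguous. Lexical productions are always forced, two-letter sentences witness the binary productions of $S$, and $k_{Z,1}\bar\alpha$ witnesses any other binary $Z\to\alpha$.

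The contexts of $a$ are $(k_{A,i},\lambda)$, $(k_{X,i}u,ev)$ and $(du,ev)$, for $u,v\in\Gamma^*$. The first two kinds are contexts of $b$. The third is a context of $b$ exactly when $\mathcal M$ accepts $u$ with the reversal of $v$. Otherwise we call it *rejected*.

Suppose a new production $Z\to\alpha$ preserves the language. Then $Z\ne S$, since a sentence $\bar\alpha$ of length at most two requires $S\to\alpha$. Nor is $Z$ a key, since the only sentence ending in a key letter $z$ is $zz$. So $Z$ is ordinary, and both $k_{Z,1}\bar\alpha$ and $k_{Z,2}\bar\alpha$ are sentences. This leaves only $A\to b$ and $X\to BE$, each of which generates every $dubev$. So no context is rejected.

Conversely, if no context is rejected, adding $A\to b$ preserves the language. Thus $G\in\mathfrak G_{\rm A}$ if and only if $\mathcal M$ rejects some pair. This proves undecidability.

*The parameters.* Give $S$ and each state uniform production probabilities, and let $\mu$ be the least probability used by a state. Give each binary production of $X,U_1,U_2$ probability $p=\mu/(4|\Gamma|+2)$. Assign all remaining mass to the lexical productions. We can compute an $s$ such that this PCFG is in $\mathfrak P_{\rm A}(s)$ whenever $G\in\mathfrak G_{\rm A}$.

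The sentence $duaev$ has at most $2^{|u|+|v|}$ trees, and $2p\le\mu$. Hence $\mathbb P(lbr)\ge\mathbb P(lar)$ in every context of $a$ that is not rejected.

*The reduction.* Suppose $N_0$ exists. Compute $N\ge N_0(s)$ so large that $\sqrt N2^{-\sqrt N}<0.1$, and that $k_{A,1}a$ occurs more than $\sqrt N$ times with probability above $0.9$. Suppose $\mathcal M$ rejects some pair, and let $m$ be the least total length of one.

A correct output selects every terminal and gives $[[a]]$ only one lexical production. So with probability above $0.4$, some $lar$ occurs more than $\sqrt N$ times while $lbr$ never occurs.

For rejected contexts, this event has probability at most $N2^{-m}$, since $X$ recurses with probability at most $\frac12$.

For any other context, condition on the joint count $j$ of $lar$ and $lbr$. Then $lbr$ is absent with probability at most $2^{-j}$. No sentence contains two letters from $\{a,b\}$, so at most $\sqrt N$ contexts have $j>\sqrt N$. These contexts together contribute less than $0.1$.

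Therefore $N2^{-m}>0.3$, and $m\le\log_2(4N)$. Testing all pairs up to this length would decide whether $\mathcal M$ accepts every pair, a contradiction. □

## 6 Applicability to Natural Language

CF identify two ways in which English fails to be anchored. Clausal categories lack one-word anchors, and the expletives *it* and *there* both belong to other categories too. Neither phenomenon by itself conflicts with Condition 3.1. A clause can serve as an anchor if it is a constituent wherever it occurs. If *he* is only a personal pronoun, while *it* is personal or expletive, then these two words give a triangular block of the anchor matrix.

Such a grammar is itself recovered when it is the only simplest account of its distribution, which Corollary 4.1 lets us test. Otherwise the estimator approaches the simplest equivalent grammars. We have not tested these conditions on corpora.

## 7 Discussion and Conclusion

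The closest work is that of CF, who took the anchor terminology from Stratos et al. (2016). Inequality (1) is theirs, and our cone argument follows their picture of anchors as extreme points. They also suggested allowing longer anchors. Clark (2021a,b) extended their consistency result beyond Chomsky normal form and to some well-nested multiple context-free grammars. We do not treat those formalisms.

Rank conditions like Condition 3.1 are familiar from spectral learning. Hsu et al. (2012) estimate restricted parsing models from moments, and Bailly et al. (2013) use inside-outside recursions as linear constraints in matrix completion. Parley et al. (2026) study sample complexity for synthetic grammars of uniform depth. Chunks resemble the NTS property, and Kanazawa and Kappé (2018) decide unweighted equivalence for a generalization of NTS grammars.

Minimum distance estimation is classical (Wolfowitz, 1957). For a fixed pair of CFGs, Hilbert's basis theorem shows that some finite cutoff settles equivalence, but it gives no value for that cutoff. A computable cutoff for all grammars would decide multiplicity equivalence, a long-standing open problem (Balaji et al., 2023). Theorem 3.1 supplies a polynomial cutoff under weak anchoring, and our effective statements rest on it.

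We do not know whether the doubly exponential constants in Theorem 4.1 are necessary for real parameters. It also remains to find a description of $\mathfrak P_{\rm U}$ as transparent as the three conditions that define $\mathfrak P_{\rm A}$.

## References

R. Bailly, X. Carreras, F. M. Luque, and A. Quattoni. 2013. Unsupervised spectral learning of WCFG as low-rank matrix completion. *EMNLP*, 624–635.

N. Balaji, L. Clemente, K. Nosan, M. Shirmohammadi, and J. Worrell. 2023. Multiplicity problems on algebraic series and context-free grammars. *LICS*.

G. Basile and G. Marro. 1969. Controlled and conditioned invariant subspaces in linear system theory. *Journal of Optimization Theory and Applications*, 3:306–315.

S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, second edition. Springer.

J. Berstel. 1979. *Transductions and Context-Free Languages*. Teubner.

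J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

A. Clark. 2021a. Beyond Chomsky normal form: Extending strong learning algorithms for PCFGs. *ICGI*, PMLR 153:4–17.

A. Clark. 2021b. Strong learning of some probabilistic multiple context-free grammars. *Mathematics of Language*, 23–37.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 8:409–422.

P. C. Fischer and A. L. Rosenberg. 1968. Multitape one-way nonwriting automata. *Journal of Computer and System Sciences*, 2:88–101.

T. Harju and J. Karhumäki. 1991. The equivalence problem of multitape finite automata. *Theoretical Computer Science*, 78:347–355.

D. Hsu, S. M. Kakade, and P. Liang. 2012. Identifiability and unmixing of latent parse trees. *NIPS*.

M. Kanazawa and T. Kappé. 2018. Decision problems for Clark-congruential languages. *ICGI*.

P. Massart. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283.

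B. H. Neumann. 1949. On ordered division rings. *Transactions of the AMS*, 66:202–252.

J. T. Parley, F. Cagnetta, and M. Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

K. Stratos, M. Collins, and D. Hsu. 2016. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 4:245–257.

J. Wolfowitz. 1957. The minimum distance method. *Annals of Mathematical Statistics*, 28:75–88.

W. M. Wonham and A. S. Morse. 1970. Decoupling and pole assignment in linear multivariable systems: A geometric approach. *SIAM Journal on Control*, 8:1–18.
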